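# Convergence of the Cyclic Relaxation Method is Undecidable for Network Flow with One Side Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxation method of Tseng and Bertsekas is finite on network flow problems with integer data, but on general linear programs it can jam unless it is modified. We ask whether jamming can be recognized from the data. We construct a fixed network, with fixed bounds and one side constraint, on which it cannot. For the unmodified method, with coordinate directions given priority and taken in cyclic order, termination is Σ₁-hard and convergence to the optimal cost is Π₂-hard in the integer cost vector. With rational costs, the limiting error can be any nonnegative upper semicomputable real. On the same network, predicting the cyclic method with ε-complementary slackness is EXPTIME-hard. For a fixed linear program without network structure, the undecidability results hold under every rule for choosing among coordinate descent directions.

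## 1. Introduction

Let E be an n × m matrix and D an n′ × m matrix, and consider the linear program

$$\text{Minimize } a^Tx \quad\text{subject to}\quad Ex=0,\quad Dx=b,\quad l\le x\le c. \tag{P}$$

The rows of D are the side constraints. We call (P) a network flow problem with side constraints if E is the node-arc incidence matrix of a connected network, with the redundant row of one node, the *root*, omitted.

The relaxation method of Tseng and Bertsekas [19] assigns prices to the rows of E and keeps the side constraints in a subproblem. It improves the prices by exact line minimization, preferably along coordinate directions. On ordinary network flow problems with integer data the method is finite, because the prices remain integer [2], [3]. In general it can make infinitely many descents without approaching the optimal cost ([17], Appendix G). This is difficulty (b) of [19], §5, where two modifications are given to prevent it.

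Can one tell from the data whether a modification is needed, at least when there are few side constraints? We show that for the cyclic order one cannot, even with a single side constraint whose coefficients are all 0 or 1 except for one −2. Only the costs vary in our instances, and x = 0 is optimal in all of them, so the difficulty belongs entirely to the method. We also determine exactly which numbers occur as the limiting error. Some of them are not computable.

Failures of coordinate minimization have a long history; see Powell [12] and Bolte and Pauwels [6]. Boche, Pohl and Poor [5] obtained noncomputable steps and limits in the setting of functions convex in each variable separately. Here the function is jointly convex and polyhedral, and every step is a rational computation. For linear programming algorithms, the closest results we know concern the simplex method. Predicting its path is NP-hard (Disser and Skutella [8]) and PSPACE-complete (Adler, Papadimitriou and Rubinstein [1], Fearnley and Savani [9]) for suitable pivoting rules, including Dantzig's. The questions studied here are undecidable, or EXPTIME-hard for the finite method, although n and m are fixed.

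We use three earlier ideas. The simulation of Turing machines by piecewise affine maps acting on Cantor codes of stacks is due to Moore [11], Koiran, Cosnard and Garzon [10], and Siegelmann and Sontag [15]; it was applied to convergence questions in [4]. Monotone computable sequences with noncomputable limits go back to Specker [16]. The language of §6 is that of continuous Petri nets [7]. The new task is to obtain such behavior from monotone descent on a convex function that has only one non-network row.

The paper is organized as follows. In §2 we describe the dual problem and state the properties to be proved. In §3 we show that one side constraint can compute a piecewise linear recurrence, and in §4 we encode stack machines by such recurrences. In §5 we prove the results for one side constraint. In §6 we remove the dependence on the cyclic order for general E, and in §7 we discuss extensions.

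## 2. Dual Problem and Coordinate Steps

The dual of (P) is the unconstrained minimization of

$$q(p)=\max\{(E^Tp-a)^Tx \mid Dx=b,\ l\le x\le c\}. \tag{1}$$

The method of [19] maintains a price vector p and a maximizer x in (1). Each iteration selects a *lever*, that is, a row i whose deficit $(Ex)_i$ is nonzero. It then either minimizes q along a line or changes x alone.

Let $e_i$ be the ith coordinate vector. The derivative of q in a direction u is the largest value of $u^TEx$ over the maximizers in (1). Hence, if $e_i$ or $-e_i$ is a descent direction, then i is an admissible lever. With the initial tableau $\binom{E}{D}$ recommended in [19], §3, that direction is accepted at once. We call the resulting line minimization a *coordinate step*.

An implementation is *coordinate-first* if it makes a coordinate step whenever one is available. It is *cyclic* if, in addition, it examines the rows in the order 1, …, n, 1, …, passing over those that allow no such step. We assume nothing about its behavior when no coordinate step is available.

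Fix E, D, b, l, c, with (P) feasible, and start from p = 0. We say that the method *terminates* if it reaches a minimizer of q. Under the priority rule of [19], Proposition 2, only finitely many changes of x then remain. The *residual error* is

$$e(a)=\lim q(p)-\min q,$$

the limit being taken along the run.

Replacing a by $a-E^Tp^0$ translates q by $p^0$. Multiplying a by a positive number multiplies the prices and dual costs along a sequence of coordinate steps by that number. We may therefore use any rational starting point and rational costs, and convert afterwards to the starting point 0 and integer costs.

A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. We use the classes Σ₁ and Π₂ of the arithmetical hierarchy. The halting problem is Σ₁-complete, and deciding whether a recursively enumerable set is infinite is Π₂-complete [14]. We call an implementation *universal* on the fixed data if:

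- **(U1)** The set of integer a for which it terminates is Σ₁-hard.
- **(U2)** The set of integer a with e(a) = 0 is Π₂-hard.
- **(U3)** Every nonnegative upper semicomputable real equals e(a) for some rational a on which it does not terminate.

These properties are best possible for an implementation that is itself an algorithm in rational arithmetic. Indeed, min q is a computable rational and the dual costs are nonincreasing. So the two sets lie in Σ₁ and Π₂ respectively, and e(a) is always nonnegative and upper semicomputable.

All our dual functions have the form

$$q(p)=\sum_{j\in J_1}|t_j(p)-a_j|+2\sum_{j\in J_2}[t_j(p)-a_j]^+, \tag{2}$$

where the $t_j$ are linear forms with integer coefficients and $\sum_{j\in J_1}t_j(p)=\sum_i p_i$. The columns in $J_1$ have bounds [−1, 1], and those in $J_2$ have bounds [0, 2]. Let

$$Q=\{p\mid t_j(p)\le a_j\ \text{ for all } j\in J_1\cup J_2\}.$$

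**Lemma 1** Let p ∈ Q. Then $-e_i$ is not a descent direction at p, and $e_i$ is a descent direction if and only if $p_i$ can be increased within Q. In that case the line minimizer is unique, and is obtained by increasing $p_i$ as far as Q allows.

Proof: Since $|y|=-y+2[y]^+$, we have

$$q(p)=\sum_{j\in J_1}a_j-\sum_i p_i+2\sum_{j\in J_1\cup J_2}[t_j(p)-a_j]^+ .$$

The last sum is nonnegative and vanishes on Q, so q increases along $-e_i$. Along $e_i$ the slope is −1 until the ray leaves Q. After that it is at least −1 + 2, because the coefficients are integers. Q.E.D.

## 3. Computing a Recurrence with One Side Constraint

Let A and B be functions on $\mathbb R^r$, each the minimum of finitely many linear forms with positive integer coefficients, and suppose that

$$A(1,\dots,1)-B(1,\dots,1)=2. \tag{3}$$

Let $0=s_0<s_1<\cdots$ be rationals satisfying

$$2s_k=A(s_{k-1},\dots,s_{k-r})-B(s_{k-1},\dots,s_{k-r}),\qquad k\ge r. \tag{4}$$

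Put $S=\lim s_k\le\infty$, and let $\gamma>s_r$ be rational. We build a network in which one price runs through the values $s_k$ until it meets γ. Past values are stored in paths whose nodes are relaxed in an order that creates delays.

**Nodes.** For each linear form L of A or B, with coefficients $\lambda_1,\dots,\lambda_r$, create nodes (L, i, h) for $1\le i\le r$ and $1\le h\le\lambda_i$. The *parent* of (L, i, h) is

- (L, i, h−1), if h > 1;
- $(L,i+1,\lambda_{i+1})$, if h = 1 and i < r;
- the root, whose price is 0, if h = 1 and i = r.

Call $(L,1,\lambda_1)$ the *top* of L. Order these nodes by increasing i, and for equal i by increasing h. Append three more nodes α, β, z, in this order.

For $k\ge r$ define a price vector $p^k$ by

$$p^k_{(L,i,h)}=h\,s_{k-1}+\sum_{j>i}\lambda_j s_{k-1-j+i}, \tag{5}$$

$$p^k_\alpha=A(s_{k-1},\dots,s_{k-r}),\qquad p^k_\beta=B(s_{k-1},\dots,s_{k-r}),\qquad p^k_z=s_k .$$

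The price of the top of L is then $L(s_{k-1},\dots,s_{k-r})$. Let $\hat p$ be given by the same formulas with every s replaced by 1, and let ρ > 0 be the sum of its components. By monotonicity and homogeneity,

$$s_{k-r}\,\hat p\le p^k\le s_k\,\hat p . \tag{6}$$

**Arcs.** We take the following arcs. In each case $t_j(p)=E_j^Tp-D_jp_z$, where $E_j$ is the incidence column of the arc and $D_j$ is its coefficient in the side constraint.

| Arc | $D_j$ | Bounds | Cost | Inequality $t_j(p)\le a_j$ |
|---|---|---|---|---|
| each nonroot node v → root | 0 | [−1, 1] | $\gamma\hat p_v$ | $p_v\le\gamma\hat p_v$ |
| each v = (L, i, h) → its parent v′ | 1 | [0, 2] | 0 | $p_v\le p_{v'}+p_z$ |
| α → the top v of each form of A | 0 | [0, 2] | 0 | $p_\alpha\le p_v$ |
| β → the top v of each form of B | 0 | [0, 2] | 0 | $p_\beta\le p_v$ |
| β → α | −2 | [0, 2] | 0 | $p_\beta+2p_z\le p_\alpha$ |

Add one more arc, numbered 0, from z to the root. It has cost 0, coefficient $D_0=1$ and bounds ±R, where $R=1+2\sum_{j\ne0}|D_j|$. The side constraint is Dx = 0.

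This constraint determines $x_0=-\sum_{j\ne0}D_jx_j$, which always lies strictly within its bounds. Substituting for $x_0$ in (1) gives (2), with $J_1$ the first line of the table. The feasible set of (1) is thus an affine copy of a box, and it contains 0. In particular, the feasibility and nondegeneracy assumptions of [19] (Assumptions A and B there) hold. By (3), $\gamma\hat p\in Q$, so that $\min q=q(\gamma\hat p)=0$.

**Proposition 1** Start a cyclic implementation at $p^r$. As long as $s_k<\gamma$, one sweep through the rows takes $p^{k-1}$ to $p^k$ and passes over no row. If S > γ, the method terminates. If S ≤ γ, it does not terminate, and the residual error is ρ(γ − S).

Proof: Since the sequence is increasing, (4), (5) and (6) give $p^r\in Q$. By Lemma 1 the prices stay in Q, and each price in turn is raised to the largest value that the table permits.

Suppose a sweep starts at $p^{k-1}$, with $s_{k-1}<\gamma$. For v ≠ z we have $p^{k-1}_v<p^k_v<\gamma\hat p_v$, so the first line of the table does not obstruct the moves described next.

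Consider v = (L, i, h). If h > 1, its parent has already been updated in this sweep. If h = 1, its parent has not been updated, and has the price $\sum_{j>i}\lambda_js_{k-1-j+i}$. Since $p_z=s_{k-1}$, in both cases $p_v$ rises to the value (5).

Next, $p_\alpha$ rises to $p^k_\alpha$. By (4), $p^k_\alpha-2s_{k-1}>p^k_\beta$, so the last line of the table does not prevent $p_\beta$ from rising to $p^k_\beta$. Finally, $p_z$ rises to $\min\{s_k,\gamma\}$. This proves the first assertion.

If S ≤ γ, then $s_k<\gamma$ for all k. By (6), $q(p^k)=\sum_v(\gamma\hat p_v-p_v^k)$ is positive and tends to ρ(γ − S).

If S > γ, then $p_z=\gamma$ after some sweep. After the next sweep the nodes (L, r, h) have their prices in $\gamma\hat p$. After one more the nodes (L, r−1, h) do, and so on. By the end of r sweeps the tops, α and β have these prices too, and $p=\gamma\hat p$. In particular, a coordinate step remains available until this point is reached. Q.E.D.

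For example, take $A=4s_{k-1}+s_{k-2}$ and $B=s_{k-1}+2s_{k-2}$. The sequence 0, 1, 3/2, 7/4, … satisfies (4). With γ = 3 the method jams, with $p_z$ tending to 2.

## 4. Stack Machines and Their Yield

A *machine* has states 1, …, I. A *configuration* (i, ξ, η, σ) consists of a state, two rationals ξ, η ∈ [0, 1], and a rational *scale* σ > 0. Each state carries one of the following instructions.

1. Set ξ ← fξ + g, where (f, g) is one of (1, 0), (½, 0), (½, ½), (2, 0), (2, −1).
2. Set σ ← fσ, where f is ½ or 2.
3. Exchange ξ and η.
4. Test whether ξ ≤ ¼ or ξ ≥ ¾.

A test state has a successor for each outcome, and every other state has one successor. Runs are infinite. A run is *legal* if ξ stays in [0, 1] and one of the two alternatives holds at every test.

Represent a stack of bits $b_1b_2\dots$, with $b_1$ on top and finitely many ones, by $\sum_j3b_j4^{-j}$. The test reads $b_1$. A bit b is pushed by applying ξ ← (ξ + b)/2 twice, and popped by applying ξ ← 2ξ − b twice. With two stacks, a machine can simulate a Turing machine using a bounded number of instructions per step. The scale plays no part in the simulation.

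Call ξ ← ξ the *idle* instruction. By inserting idle states, we assume that no state is its own successor, and that any two states are joined by at most one edge of the control graph, counting both directions. We also assume that there is a cycle of idle states.

A *yield function* assigns to each configuration occurring in a legal run a rational number between σ and Cσ, computably, where C is a constant. The *total yield* Y ≤ ∞ of a run is the sum of the yields of its configurations. In our constructions the yield measures the progress of the relaxation method.

Given a legal run, write down for each configuration in turn the four numbers

$$\sigma,\quad(4+i)\sigma,\quad(4+\xi)\sigma,\quad(4+\eta)\sigma. \tag{7}$$

Call the resulting sequence $\delta_1,\delta_2,\dots$, and put $s_k=\delta_1+\dots+\delta_k$. The sum of the four numbers is a yield function with C = I + 15, and for it $Y=\lim s_k$.

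**Lemma 2** For every machine there are functions A and B as in §3, with r = 8, such that the sequence $s_k$ of every legal run satisfies (4).

The proof is given in Appendix A. The next lemma says that a single machine can control its total yield exactly.

**Lemma 3** There is a machine M with the following property. For every yield function there are an integer K ≥ 1 and an algorithm whose input is a program for a sequence of rationals $\omega_1\ge\omega_2\ge\dots\ge0$, and whose output is a configuration of M. The run from this configuration is legal, its first two configurations together yield less than K, and

$$Y=\omega_1+K-\lim_j\omega_j .$$

The proof is given in Appendix B. It is unaffected if further states, not visited by these runs, are added to M.

## 5. Convergence of the Method with One Side Constraint

### 5.1. The Unmodified Method

Fix the data other than a, an implementation, and a yield function for M. Consider the following property.

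**(R)** Suppose we are given the initial configuration of a legal run of M, and a rational γ exceeding the yield of its first two configurations. Then we can compute a rational cost vector on which the method terminates if Y > γ, and otherwise runs forever with residual error γ − Y. The same holds for positive rational multiples of this cost vector, with the error multiplied accordingly.

**Lemma 4** Property (R) implies that the implementation is universal.

Proof: Given a sequence $\omega_j$ with limit ω, apply Lemma 3 and take $\gamma=\omega_1+K$. Then Y = γ − ω ≤ γ, so the method runs forever with residual error ω. This is (U3).

Given a recursively enumerable set, let $N_j$ be the number of its elements enumerated within j steps, and take $\omega_j=2^{-N_j}$. The residual error is zero exactly when the set is infinite. Clearing denominators in the costs gives (U2).

Given a Turing machine, let $\omega_1=2$. For j > 1, let $\omega_j=0$ if it halts within j steps, and $\omega_j=2$ otherwise. Then Y = K + 2 if it halts, and Y = K if it does not. Take γ = K + 1. The method terminates in the first case and jams in the second. Clearing denominators gives (U1). Q.E.D.

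We can now state the main result.

**Proposition 2** There is a network flow problem with integer bounds and one side constraint Dx = 0 on which every cyclic implementation is universal. The entries of D are 0 or 1, except for a single −2.

Proof: Apply Lemma 2 to M and build the network of §3. Only the costs and the starting prices depend on the run and on γ. The condition on γ in (R) says that $\gamma>s_8$. Translate the starting point to 0 and divide the costs by ρ. Proposition 1 then gives (R), and Lemma 4 applies. Q.E.D.

It follows that no computable function of the costs bounds the number of iterations of the terminating runs. Also, some upper semicomputable reals are not computable [16]. Hence there is a single problem with integer data on which the dual costs converge to a noncomputable number.

No row is passed over in the runs used for (U2) and (U3). These two conclusions therefore also hold if the levers are simply the rows with nonzero deficit, taken in cyclic order, with the initial tableau $\binom ED$.

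### 5.2. The ε-CS Modification

The modification in [19], §5.2, which uses ε-complementary slackness (ε-CS), is finite for every ε > 0. On our network it keeps Dx = 0 and confines x to the box in which, for j ≠ 0,

$$x_j=l_j\ \text{ if } t_j(p)<a_j-\varepsilon,\qquad x_j=c_j\ \text{ if } t_j(p)>a_j+\varepsilon. \tag{8}$$

The other components of x range between their bounds. The method reads a pair (u, π) from the lever row of the current tableau. If $(E^Tu+D^T\pi)^Tx$ is positive throughout the box, it minimizes q along −u. Otherwise it continues with the painted index algorithm ([13], Ch. 10).

**Proposition 3** The network of Proposition 2 can be chosen so that the following holds for every fixed ε > 0. Run the ε-CS modification from p = 0, taking the rows with nonzero deficit as levers in cyclic order, and starting each iteration from the tableau $\binom ED$. Given integer costs and integers N and θ, all in binary, it is EXPTIME-hard to decide whether the dual cost after N iterations is less than θ.

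Proof: Add to M a program whose input is a word w and an integer h in unary. It decides whether w belongs to a fixed EXPTIME-complete language, leaving σ unchanged. If w is accepted, it doubles σ exactly h times. In either case it then enters the idle cycle.

Fix h with $2^h>4C$ and start with σ = 1. Number the configurations from 0. Choose $T=2^{\mathrm{poly}(|w|)}\ge4$ so that configuration T is in the idle cycle, and put $\gamma=2^{h+1}CT+1>s_{8T}$. If w is rejected, then $s_{8T}\le2CT$. If w is accepted, then $s_{8T-8}\ge(T-2)2^h>2CT$. By (6), w is accepted if and only if

$$q(p^{8T})<\rho(\gamma-2CT).$$

Multiply the costs, the starting prices and this threshold by an integer that exceeds ε and clears all denominators. The resulting numbers have polynomial length. Each of the N = (8T − 8)n steps from $p^8$ to $p^{8T}$ now has length greater than ε. It remains to show that the modified method makes these same steps.

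Consider the turn of node v, and let $\tau_j$ be the coefficient of $p_v$ in $t_j$. Every arc with $\tau_j>0$ has slack greater than ε, so (8) fixes its flow at the lower bound. Every arc with $\tau_j<0$ has nonnegative flow. Hence

$$\sum_{j\ne0}\tau_jx_j\le-1$$

throughout the box. When Dx = 0, this sum is the deficit of v, so v is taken as lever. The inequality also shows that the test succeeds for $u=-e_v$, with π = 0 if v ≠ z and π = 1 if v = z.

For v ≠ z, the initial tableau supplies this pair. For v = z, the lever row has two nonzero entries. One belongs to an arc fixed by (8), and the other to arc 0. The only other nonzero entry in the column of arc 0 is in the row of the side constraint, which must be preserved. So the first pivot is forced to be on that entry. It eliminates $x_0$ and supplies the required pair. Q.E.D.

By the time hierarchy theorem, this prediction problem has no polynomial time algorithm.

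## 6. Arbitrary Choice of Coordinate Steps

The network of §3 uses the cyclic order to store past values. One might hope that a greedy or random order would remove the difficulty. For general E we show that no order does.

**Proposition 4** There are an integer matrix E and integer bounds, with n′ = 0, on which every coordinate-first implementation is universal. In the runs that establish this, exactly one coordinate direction is a descent direction at each nonoptimal iterate, and its line minimizer is unique.

Proof: We describe the rows of E as *transitions* that change the contents of *places*. A transition is written as a formal linear combination of places, whose coefficients are the rates of change. All rates will be multiples of 1/24. At prices p, the vector of contents is

$$\mu(p)=\mu^0+\sum_\tau p_\tau\,\tau ,$$

where τ ranges over the transitions.

In (2), let $J_1$ consist of one column, with $t_j(p)-a_j=\sum_\tau p_\tau-\gamma$. Let $J_2$ have one column for each place j, with $t_j(p)-a_j=-24\mu_j(p)$. By Lemma 1, while $\sum_\tau p_\tau<\gamma$, a transition gives a descent direction exactly when every place that it decreases is nonempty. We then call it *enabled*. Its step ends when one of those places becomes empty or when $\sum_\tau p_\tau$ reaches γ.

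*Construction.* Each state i of M has places $U_i,V_i,W_i$. The configuration (i, ξ, η, σ) is represented by the contents (1 + ξ)σ, (1 + η)σ and σ in these places, with all other places empty. We let $\mu^0$ represent the initial configuration.

A test state has a further place $N_i$ and a *comparison* transition $-3U_i-2W_i+N_i$.

- If ξ ≤ ¼, the comparison empties $U_i$. It leaves (1 + ξ)σ/3 in $N_i$ and (1 − 2ξ)σ/3 in $W_i$.
- If ξ ≥ ¾, it empties $W_i$. It leaves σ/2 in $N_i$ and (ξ − ½)σ in $U_i$.

A *transfer* with source S, guard G and effect F consists of a private place Z and the two transitions

$$-S-\tfrac1{24}G+Z,\qquad -Z+\tfrac1{24}G+F.$$

Suppose S holds an amount y, G holds more than y/24, and every place decreased by F stays nonempty. Then the two steps empty S, return to G what was taken from it, add yF, and leave Z empty.

Each edge i → j of the control graph receives three transfers:

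| Instruction at i | Sources $S_1,S_2,S_3$ | Effects |
|---|---|---|
| ξ ← fξ + g | $U_i,V_i,W_i$ | $fU_j;\ \ V_j;\ \ W_j+(1-f+g)U_j$ |
| σ ← fσ | $U_i,V_i,W_i$ | $fU_j;\ \ fV_j;\ \ fW_j$ |
| exchange | $U_i,V_i,W_i$ | $V_j;\ \ U_j;\ \ W_j$ |
| test, ξ ≤ ¼ | $N_i,V_i,W_i$ | $3U_j+2W_i;\ \ V_j;\ \ W_j$ |
| test, ξ ≥ ¾ | $U_i,V_i,N_i$ | $U_j;\ \ V_j;\ \ 3U_j+2W_j$ |

Put $(T_1,T_2)=(U_j,V_j)$, with the order reversed for an exchange. The three guards are $S_3$, $T_1$ and $T_2$, respectively.

Perform the comparison, if there is one, and then the three transfers in order. At its turn each source holds at most 2σ and each guard at least σ/6, so the guard condition holds. Adding up the effects gives the representation of the next configuration. The only negative coefficient in an effect is in the first line. There the final content of $U_j$ is (1 + fξ + g)σ ≥ σ, so that place stays nonempty.

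*The order is forced.* The second transition of a transfer can be enabled only when its private place is nonempty. Every other transition decreases exactly two places. Such a pair either lies within one state, and has the form {U, W}, {N, W} or {U, N}, or it joins the two ends of a control edge. Distinct transitions have distinct pairs.

At the start of a test, only the comparison is enabled. During the transfers for i → j, the nonempty places, apart from private ones, are successively

$$\{S_1,S_2,S_3\},\ \{S_2,S_3\},\ \{T_1,S_2,S_3\},\ \{T_1,S_3\},\ \{T_1,T_2,S_3\},\ \{T_1,T_2\}.$$

Since i ≠ j and no other edge joins i and j, the only pairs that these sets can contain are $\{S_1,S_3\}$, $\{S_2,T_1\}$ and $\{S_3,T_2\}$. Each three-element set contains just the intended pair, and at that time all private places are empty. Each two-element set contains no pair, and at that time only the intended private place is nonempty. Thus exactly one transition is enabled throughout.

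*The dual cost.* Define the yield of a configuration as the increase of $\sum_\tau p_\tau$ during the full execution of its instruction. It lies between 2σ and 13σ, so this is a yield function.

One passage round the idle cycle restores all contents. It therefore gives a direction in which μ is constant and $\sum_\tau p_\tau$ increases. Following this direction from p = 0 shows that min q = 0.

Along the run, $q(p)=\gamma-\sum_\tau p_\tau$. So the method terminates if Y > γ, and otherwise runs forever with residual error γ − Y. This is (R), and Lemma 4 applies. Q.E.D.

## 7. Conclusion and Extensions

One side constraint separates a setting where the cyclic relaxation method is always finite on integer data from one where its convergence cannot be decided. The decomposition is not the cause. Eliminating $x_0$ in §3 turns row z into a side constraint whose multiplier is an ordinary price, and leaves q unchanged. Proposition 2 therefore has a counterpart for the method of [18], which dualizes all rows. Proposition 4 applies directly to exact coordinate descent on convex polyhedral functions, whether cyclic, greedy or randomized.

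Our fixed problems are large, since they contain a universal machine, and the results say nothing about typical performance. They do not cover the out-of-kilter modification of [19]. We do not know whether one side constraint suffices for every coordinate-first rule, or whether the coefficient −2 can be avoided.

## Appendix A

In this appendix we prove Lemma 2. We first express $\delta_k$, for k ≥ 8, as a function of

$$w=(w_1,\dots,w_7)=(\delta_{k-7},\dots,\delta_{k-1}).$$

Call the four numbers (7) a *block*, and its first number the *marker*. Let j ∈ {0, 1, 2, 3} be the remainder of k − 1 modulo 4. The last complete block in w occupies positions 4 − j to 7 − j. For the corresponding configuration,

$$\sigma=w_{4-j},\qquad \sigma\xi=w_{6-j}-4w_{4-j},\qquad \sigma\eta=w_{7-j}-4w_{4-j}. \tag{A.1}$$

Exactly one of $w_4,\dots,w_7$ is a marker. Its position is 4, 7, 6 or 5 according as j is 0, 1, 2 or 3.

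A *case* κ consists of a value of j, a state i and, if i is a test state, an outcome. Let $\mathcal C_\kappa\subset\mathbb R^7$ be the polyhedral cone defined by these conditions:

1. Every component of w is at most 4C times every component of w.
2. The component in the marker position for j is at most half of each of the other three among $w_4,\dots,w_7$.
3. $w_{5-j}=(4+i)w_{4-j}$.
4. For a test state, 4σξ ≤ σ or 4σξ ≥ 3σ according to the outcome, with σ and σξ read from (A.1).

Every w arising from a legal run lies in the cone of its case. Condition 1 holds because w meets at most three blocks, consecutive scales differ by a factor of at most 2, and the entries of a block lie in [σ, Cσ]. Condition 2 holds because $w_4,\dots,w_7$ meet at most two blocks, and every entry other than a marker is at least four times its own scale. Conditions 3 and 4 are immediate.

Distinct cones meet only at 0. Indeed, by condition 1 a nonzero point of a cone has all components positive. Condition 2 then determines j, condition 3 determines i, and condition 4 determines the outcome.

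Within a case the next state is fixed. The next values of σ, σξ and ση are linear in the present ones, with coefficients in ½ℤ. By (7) and (A.1), $\delta_k=L_\kappa(w)$ for a linear form $L_\kappa$ with coefficients in ½ℤ.

Write the conditions for $\mathcal C_\kappa$ as inequalities v(w) ≤ 0 with integer coefficients. Let $\Delta_\kappa(w)$ be the maximum of 0 and these v(w). For κ′ ≠ κ, the function $\Delta_\kappa$ is positive on $\mathcal C_{\kappa'}\setminus\{0\}$. By homogeneity and compactness of the unit sphere, there is a positive integer Γ such that $L_\kappa-\Gamma\Delta_\kappa\le L_{\kappa'}$ on $\mathcal C_{\kappa'}$ for all κ and κ′. Putting $P_\kappa=2L_\kappa-2\Gamma\Delta_\kappa$, we obtain along every legal run

$$2\delta_k=\max_\kappa P_\kappa(w)=\sum_\kappa P_\kappa(w)-\min_\kappa\sum_{\kappa'\ne\kappa}P_{\kappa'}(w).$$

Each $P_\kappa$ is a minimum of finitely many integer linear forms. Hence so is each of the two terms on the right.

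Now write the components of w as differences of $s_{k-1},\dots,s_{k-8}$, and add $2s_{k-1}$ to the first term. Then add to both terms the same integer multiple of $s_{k-1}+\dots+s_{k-8}$, large enough to make all coefficients positive. The resulting functions A and B satisfy (4). When all their arguments equal 1 we have w = 0, which gives (3). Q.E.D.

## Appendix B

In this appendix we prove Lemma 3.

**The machine.** The input of M is a Turing program Π, of length $\nu_0\ge1$, to be run on a blank tape. The program may *request a level* k ≥ 0 by writing k in unary and entering a designated state.

The machine starts at scale $4^{-\nu_0}$ and works in stages $\nu=\nu_0,\nu_0+1,\dots$. It stores ν in unary, together with Π and the current configuration of Π. Stage ν begins at scale $4^{-\nu}$ and has three parts.

1. Simulate one more step of Π.
2. If this step requests level k, make an *excursion* as follows. Since Π has made at most ν steps, k ≤ ν. Having placed 2ν − k in unary on one stack, move its symbols to the other stack, doubling σ for each. Then remove them, halving σ for each.
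3. Increase ν and halve σ twice.

Apart from the doubling and halving loops of the excursion, a stage uses a number of instructions polynomial in ν, all at scale at most $4^{-\nu}$. The polynomial does not depend on Π. The loops reach scale $2^{-k}$ and use a bounded number of instructions at each scale. Hence, for any yield function, there is an integer K ≥ 1, independent of Π, such that:

- stage ν yields at most $K2^{-\nu}$ outside these loops;
- the loops of an excursion to level k yield between $2^{-k}/K$ and $K2^{-k}$.

In particular, the first two configurations together yield less than K.

Let Y(ν) be the yield up to the end of stage ν, with $Y(\nu_0-1)=0$, and put

$$H(\nu)=\omega_1+K-Y(\nu)-K2^{-\nu}.$$

Then $H(\nu_0-1)\ge\omega_1$. A stage without a request does not decrease H. A stage that requests level k decreases H by at most $K2^{-k}$.

**The program.** By Kleene's recursion theorem with parameters ([14], Ch. 11), a program may use its own text, and such a program can be found effectively from its other data. We let Π work in rounds j = 1, 2, …. In round j it does the following.

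1. It signals the start of a round by entering a designated state.
2. It simulates M on input Π up to the end of the stage $\nu_j$ in which the jth such signal occurs. That signal has already been given, so the simulation finishes.
3. It computes the rational number $g_j=H(\nu_j)-\omega_j$.
4. If $g_j>0$, it requests the least k ≥ 0 with $K2^{-k}\le g_j$.

No request precedes stage $\nu_1$, so $g_1\ge0$. Suppose $g_j\ge0$. At most one request is served between stages $\nu_j$ and $\nu_{j+1}$, and it decreases H by at most $g_j$. Thus $H(\nu_{j+1})\ge\omega_j\ge\omega_{j+1}$, and $g_{j+1}\ge0$.

Since $\nu_j\to\infty$, it follows that Y is finite and that

$$\lim_j g_j=\omega_1+K-Y-\lim_j\omega_j\ \ge 0 .$$

If this limit were positive, all late rounds would request levels below a fixed bound. Each would then yield at least a fixed positive amount, contradicting the finiteness of Y. So the limit is zero, which is the required identity. Q.E.D.
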